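# The Communication Cost of Personal Parameters in Decentralized Partial Model Training: Tight Bounds for Span Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized partial model training, clients gossip a shared block of parameters and keep a personal block private. The non-convex guarantees of Shi et al. for this setting grow polynomially with the cross-sensitivity $\chi$ of the blocks, the gradient diversity $\delta$, and the inverse spectral gap $1/(1-\lambda)$. We determine how much of this dependence is necessary for linear-span algorithms with a common starting point, when $\chi\ge1$ and the target squared gradient norm $\varepsilon$ is small.

The first two parameters act only through $\chi_\varepsilon=\min\{\chi,\log(e+\delta^2/(L_u\varepsilon))\}$, where $L_u$ is the smoothness of the shared block. For initial loss gap $F_0$, the optimal number of rounds over networks with a given $\lambda\in[1/2,1)$ is
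$$\Theta\Big(\frac{F_0}{\varepsilon}\cdot\frac{\log(2\chi_\varepsilon)}{\sqrt{1-\lambda}}\Big),$$
up to an additive diameter term. Allowing messages of any size, we also determine the optimum on every fixed connected graph, within absolute constants. On some $m$-client trees, personal parameters raise the number of rounds by a factor $\Omega(m^{1/4})$, even for jointly smooth losses.

## 1 Introduction

Partial personalization handles heterogeneous data by splitting each client's model into a shared part and a personal part [2]. Shi et al. [1] removed the server from this scheme. Their algorithms, DFedAlt and DFedSalt, update the two parts alternately and average only the shared part with neighbors.

**Motivation.** The bounds in [1] decay as $T^{-1/2}$ in the number of rounds $T$, even with exact gradients. They contain the factors $\chi^2$, $\delta^2$ and $(1-\lambda)^{-2}$, and the bound for DFedSalt multiplies all three. Known decentralized non-convex lower bounds involve no personal parameters, so they cannot say whether such an interaction is real. We ask:

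> *How many communication rounds does the coupling between shared and personal parameters force on a given network?*

**Contributions.** The interaction is real, and it comes from small groups of distant clients. A fraction $q$ of the clients supplies only a fraction $q$ of the curvature in the shared block. Through their personal parameters, the same clients couple to that block with normalized strength $\chi\sqrt q$. Personalization therefore forces the network to consult them more often.

The lower bounds below concern span algorithms (Definition 2), $\chi\ge1$, and the accuracy ranges given in **Section 4**.

- We prove that the optimal network factor at a given spectral gap is $\log(2\chi_\varepsilon)/\sqrt{1-\lambda}$. An alternating method that sends one vector per link per round attains it, up to an additive diameter term.
- We give matching bounds on every connected graph when message sizes are unrestricted. They depend on how well short-range matrices approximate global averaging.
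- We show that cross-sensitivity is free on rings and grids, has logarithmic cost on bounded-degree expanders, and has linear cost on certain trees, until the network factor reaches the diameter (**Section 5**).
- We prove a polynomial separation between training with and without personal parameters on the same graph.

## 2 Related Work

**Partial Personalization.** Pillutla et al. [2] introduced the assumptions used here and analyzed alternating and simultaneous updates with a server. Chen et al. [3] sharpened the rates and removed the diversity assumption, working with the largest of the four block Lipschitz constants. Hanzely et al. [4] studied optimal methods for convex personalized objectives.

**Decentralized Personalization.** After [1], Liu et al. [5] treated directed graphs. Their bound again multiplies $\chi^2$ by a squared mixing factor. Xiong et al. [6] studied speedup with shared representations. Sadiev et al. [7] proved lower bounds for a different, convex formulation that penalizes differences between full local models.

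**Decentralized Lower Bounds.** Without personal parameters, the factor $(1-\lambda)^{-1/2}$ is necessary on suitable graphs, in both convex [8] and non-convex [9, 10, 11] problems. Liang et al. [12] found an additional logarithmic factor caused by the skewness of directed networks. Tyurin and Richtárik [13] obtained a diameter bound for heterogeneous problems on arbitrary networks, assuming only that the average loss is smooth. Patel et al. [14] gave server-based lower bounds under bounded heterogeneity.

The closest results are the upper bounds of [1, 3, 5] and the lower bounds of [10, 11, 13]. Our lower bound exceeds those of [10, 11] by the unbounded factor $\log(2\chi_\varepsilon)$. Unlike the setting of [13], it keeps every local loss smooth and the diversity bounded. **Appendix A** credits the tools we use.

## 3 Methodology

We first define the problem and the relevant graph quantity, and then give the algorithm used for the upper bounds.

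### 3.1 Problem Setup

**Decentralized Partial Model Training.** There are $m\ge2$ clients on a connected undirected graph with distance $d(i,j)$ and diameter $D$. They minimize
$$F(u,V)=\frac1m\sum_{i=1}^mF_i(u,v_i),\qquad V=(v_1,\dots,v_m),$$
starting from the origin, where $F(0,0)-\inf F\le F_0$. The dimensions are arbitrary. With the smoothness constants $L_u,L_v$ of Section 4, we measure stationarity by
$$\mathcal S(u,V)=\frac1{L_u}\|\nabla_uF(u,V)\|^2+\frac1{mL_v}\sum_{i=1}^m\|\nabla_vF_i(u,v_i)\|^2 .$$
This is the full-participation criterion of [2]. The criterion in [1] has the same weights but evaluates personal gradients at the local copies of $u$. We use one common $u$, so that $\mathcal S$ certifies stationarity of $F$.

Let $\mathbf P=\mathbf 1\mathbf 1^\top/m$. Matrix norms are operator norms.

**Definition 1 (Gossip matrix).** A gossip matrix with parameter $\lambda\in(0,1)$ is a symmetric stochastic matrix $\mathbf W$, supported on the edges and the diagonal, with $\|\mathbf W-\mathbf P\|\le\lambda$.

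**Definition 2 (Span algorithm, following [8]).** Client $i$ holds subspaces $\mathcal U_i$ and $\mathcal V_i$ of its two parameter spaces, both initially $\{0\}$. Between rounds, it may query points of $\mathcal U_i\times\mathcal V_i$ and add the two partial gradients to the respective subspaces. A round adds the neighbors' spaces $\mathcal U_j$ to $\mathcal U_i$. The output satisfies $u\in\sum_i\mathcal U_i$ and $v_i\in\mathcal V_i$. All choices may be adaptive and random.

This class contains DFedAlt and DFedSalt with a common initial point, as well as their momentum and gradient-tracking variants.

**Definition 3 (Averaging profile).** For integers $r\ge1$ and reals $\gamma\ge1$, let
$$\beta(r)=\min\{\|\mathbf P-\mathbf X\|:\ X_{ij}=0\text{ whenever }d(i,j)\ge r\},\qquad R(\gamma)=\max_{r\ge1}\ r\min\{1,\gamma\beta(r)\}.$$

Each $\beta(r)$ is the value of a semidefinite program, and $\beta(r)=0$ for $r>D$. If two vertex sets $A,B$ are at distance at least $r$, the $A\times B$ submatrix gives
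$$\beta(r)\ge\sqrt{|A||B|}/m. \tag{1}$$
Hence $1/3\le R(\gamma)\le D$, and $R(\gamma)=D$ for $\gamma\ge m$. Also $R(\gamma)\le R(t\gamma)\le tR(\gamma)$ for $t\ge1$.

### 3.2 The TrackAlt Algorithm

TrackAlt keeps the update order of DFedAlt and never transmits personal parameters. It replaces plain gossip by a *tracker* $\mathcal A$. Given a sequence $\mathbf a^t=(a_1^t,\dots,a_m^t)$, the tracker returns local estimates $(\mathcal A\mathbf a)^t$ of $\mathbf P\mathbf a^t$. We set $\mathbf a^t=\mathbf a^0$ for $t<0$.

> **Algorithm 1: TrackAlt**
>
> **Input:** iteration count $N$ and phase length $H$. Set $z_i^0=0$ and $v_i^0=0$.
>
> **For** $t=0,\dots,N-1$, at all clients in parallel:
> 1. Set $\mathbf u^t=(\mathcal A\mathbf z)^t$.
> 2. Let $h_i^t$ average $HK_v$ stochastic $v$-gradients at $(u_i^t,v_i^t)$. Set $v_i^{t+1}=v_i^t-h_i^t/L_v$.
> 3. Let $g_i^t$ average $HK_u$ stochastic $u$-gradients at $(u_i^t,v_i^{t+1})$.
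> 4. Set $\mathbf z^{t+1}=\mathbf z^t-(\mathcal A\mathbf g)^t/L_u$.
>
> **Output:** $(\bar z^t,V^{t+1})$ for a uniformly random $t$, where $\bar z^t=\frac1m\sum_iz_i^t$.

Here $K_u,K_v$ are the numbers of gradient samples a client may draw per round.

**Option I (gossip tracker).** Let $\widetilde{\mathbf W}=T_H(\mathbf W/\lambda)/T_H(1/\lambda)$, where $T_H$ is the Chebyshev polynomial of degree $H$. Set
$$(\mathcal A\mathbf a)^0=\mathbf P\mathbf a^0,\qquad(\mathcal A\mathbf a)^t=\widetilde{\mathbf W}\big((\mathcal A\mathbf a)^{t-1}+\mathbf a^t-\mathbf a^{t-1}\big).$$
This sends one vector in each direction of each link per round.

**Option II (multiscale tracker).** Let $\mathbf X_k$ attain $\beta(2^kH)$, so $\mathbf X_k=\mathbf P$ once $2^kH>D$. Set
$$(\mathcal A\mathbf a)^t=\mathbf X_0\mathbf a^t+\sum_{k\ge1}(\mathbf X_k-\mathbf X_{k-1})\big(2\mathbf a^{t-2^k}-\mathbf a^{t-2^{k+1}}\big).$$
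Thus data from distant clients are extrapolated from older values. Clients relay everything they receive. After $\mathbf a^0$ has been broadcast, each call takes $H$ rounds, because data from $2^k$ iterations earlier have traveled at least $2^kH$ hops.

With either option, Algorithm 1 uses $4NH+O(D)$ rounds. This count includes the initial and final exact averages.

## 4 Theoretical Analysis

We use the assumptions of [1, 2]. Throughout, $c,C>0$ denote absolute constants, and $\asymp$ means equality up to such constants.

**Assumption 1 (Block smoothness).** Each $F_i$ is continuously differentiable. The gradient $\nabla_uF_i$ is $L_u$-Lipschitz in $u$, and $\nabla_vF_i$ is $L_v$-Lipschitz in $v_i$. Each is $\chi\sqrt{L_uL_v}$-Lipschitz in the other block.

**Assumption 2 (Noise).** Stochastic partial gradients use fresh samples, are unbiased, and have variances at most $\sigma_u^2$ and $\sigma_v^2$.

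**Assumption 3 (Diversity).** For all $(u,V)$, $\frac1m\sum_i\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|^2\le\delta^2$.

We take $\chi\ge1$. The class with $\chi=1$ and $L_u=L_v=L$ contains all jointly $L$-smooth losses, and its members are jointly $2L$-smooth. Either $\chi$ or $\delta$ may be infinite, but not both. Define
$$\chi_\varepsilon=\min\Big\{\chi,\ \log\Big(e+\frac{\delta^2}{L_u\varepsilon}\Big)\Big\},\qquad\sigma^2=\frac{\sigma_u^2}{K_uL_u}+\frac{\sigma_v^2}{K_vL_v}.$$
For a given graph, let $T^*(\varepsilon)$ be the least number of rounds in which some span algorithm achieves $\mathbb E\,\mathcal S\le\varepsilon$ on every instance. In this definition gradients are exact, and local computation and message sizes are unlimited.

**Difficulties of the Analysis.** The standard lower bound splits a chain function between two distant sets of clients. Three things must change here. The links must pass through personal parameters, with mixed curvature much larger than the curvature within either block. The diversity must stay bounded everywhere, however long the chain is. Finally, a bound on every graph must match $\beta(r)$ itself, whereas two sets give only (1). We therefore build the losses from a dual solution of the program defining $\beta(r)$.

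**Theorem 1 (Upper bounds).** *Under Assumptions 1–3, let $\varepsilon\le F_0$. Put $\Gamma=\log(2\chi_\varepsilon)/\sqrt{1-\lambda}$ for Option I and $\Gamma=R(\chi_\varepsilon)$ for Option II. With $N=\lceil CF_0/\varepsilon\rceil$ and $H=\lceil C(\Gamma+\sigma^2/\varepsilon)\rceil$, TrackAlt achieves $\mathbb E\,\mathcal S\le\varepsilon$ in*
$$O\Big(D+\frac{F_0}{\varepsilon}\,\Gamma+\frac{F_0\sigma^2}{\varepsilon^2}\Big)\ \text{rounds}.$$

**Theorem 2 (Lower bound).** *Fix a connected graph, an integer $1\le r\le D$ and a finite $\gamma\in[1,\chi]$. Let $\omega=\min\{1,\gamma\beta(r)\}$, and suppose*
$$\varepsilon\le c\,\omega^2\min\{F_0,\ e^{-5\gamma}\delta^2/L_u\}.$$
*There is an instance satisfying Assumptions 1–3, with exact gradients, on which every span algorithm using fewer than $c\,r\omega F_0/\varepsilon$ rounds outputs a point with $\mathcal S>\varepsilon$.*

**Theorem 3 (Optimal round complexity of span algorithms).**

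*(a) On every connected graph, if $\varepsilon\le cD^{-4}\min\{F_0,\delta^2/L_u\}$, then*
$$T^*(\varepsilon)\asymp\frac{F_0}{\varepsilon}\,R(\chi_\varepsilon).$$

*(b) Let $\lambda\in[1/2,1)$ and $\varepsilon\le c\min\{F_0,\delta^2/L_u\}$. There is a graph of degree at most $C$, having a gossip matrix with parameter $\lambda$, on which*
$$T^*(\varepsilon)\asymp\frac{F_0}{\varepsilon}\cdot\frac{\log(2\chi_\varepsilon)}{\sqrt{1-\lambda}},\qquad D\le\frac{C\log(2\chi_\varepsilon)}{\sqrt{1-\lambda}}.$$

**Remark 1.** The polynomial dependence on $\chi$ in [1, 5] can be reduced to a logarithm in the network term and removed from the noise term. No span algorithm removes that logarithm in general. In particular, more local steps and sharpness-aware perturbations do not.

**Remark 2.** If only the diversity is bounded ($\chi=\infty$), the complexity in part (b) is of order $\varepsilon^{-1}\log\log(1/\varepsilon)$. The hard graph then depends on $\varepsilon$. On a fixed graph, part (a) shows that the network factor rises to $D$ as $\varepsilon\to0$.

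## 5 Results on Specific Topologies

In place of numerical experiments, we evaluate Theorem 3(a) on several networks. The *broom* is a star with $m-\lfloor\sqrt m\rfloor$ vertices, with a path of $\lfloor\sqrt m\rfloor$ further vertices attached to its center. We take $m\ge4$.

**Proposition 1.** *The network factor has the following orders. For expanders, the constants depend on the degree and spectral gap.*

| Topology | $R(\gamma)$ |
|---|---|
| Complete graph | $1$ |
| Ring | $m$ |
| Square grid | $\sqrt m$ |
| Bounded-degree expander | $\min\{\log 2\gamma,\ \log m\}$ |
| Broom | $\min\{\gamma m^{1/4},\ m^{1/2}\}$ |

*Without personal parameters, and with exact gradients, $O(\sqrt m+F_0/\varepsilon)$ rounds suffice on the broom.*

**Discussion.** For small $\varepsilon$, fully shared training on the broom is as fast, in order, as gradient descent on one machine. Personal parameters multiply the cost by $\Omega(m^{1/4})$ already at $\chi=1$. The cost then grows linearly in $\chi_\varepsilon$ until the network factor reaches the diameter. Thus a network that is efficient for shared training can be inefficient for personalized training.

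## 6 Conclusion

For span algorithms and $\chi\ge1$, we have determined how cross-sensitivity, diversity and topology jointly control the number of rounds at small target accuracy.

**Limitations.** The lower bounds do not cover non-span methods or independent random initialization. We do not determine the complexity as $\chi\to0$, and we do not claim that the noise term in Theorem 1 is optimal. Option II needs knowledge of the graph and unrestricted message sizes.

---

# Supplementary Material

## A More on Earlier Work

Chain functions for non-convex lower bounds come from [15], and their distribution over a network follows [8, 10, 11]. Option I combines dynamic average consensus [16] with Chebyshev acceleration [8], much as [10] does. Higher-order differences for tracking also appear in [16].

The vectors in Lemma 3 are a bipartite analogue of Lovász's orthogonal representations [17]. Approximation of the averaging projection by finite-range operators is studied in coarse geometry [18]. Lemma 2 uses the classical Landau and Marchaud arguments [19], and Lemma 4 adapts the classical example $xy\log(x^2+y^2)$. The method without personal parameters in Section B.5 is a delayed aggregated gradient method [20].

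## B Proofs

Rescaling the two blocks reduces everything to $L_u=L_v=1$, with $\delta^2/L_u$ in place of $\delta^2$. We write $\operatorname{av}$ for the average over clients and $\operatorname{rms}a_i=(\operatorname{av}\|a_i\|^2)^{1/2}$. For sequences, put
$$\dot{\mathbf a}^t=\mathbf a^t-\mathbf a^{t-1},\qquad\|\mathbf a\|_N^2=\sum_{t=0}^{N-1}\operatorname{av}\|a_i^t\|^2.$$

### B.1 Preliminary Lemmas

**Lemma 1 (Tracking).** *Let $\gamma\ge1$. Suppose $H\ge C\log(2\gamma)/\sqrt{1-\lambda}$ in Option I, or $H\ge660R(\gamma)$ in Option II. Then every sequence satisfies*
$$\|\mathcal A\mathbf a-\mathbf P\mathbf a\|_N\le\frac{\|\dot{\mathbf a}\|_N}{20\gamma}.$$

*Proof.* In Option I, $\widetilde{\mathbf W}\mathbf P=\mathbf P\widetilde{\mathbf W}=\mathbf P$, and
$$b:=\|\widetilde{\mathbf W}-\mathbf P\|\le1/T_H(1/\lambda)\le2e^{-H\sqrt{1-\lambda}}. \tag{2}$$
The tracking error obeys $\mathbf e^0=0$ and $\mathbf e^t=(\widetilde{\mathbf W}-\mathbf P)(\mathbf e^{t-1}+\dot{\mathbf a}^t)$. Hence $\|\mathbf e\|_N\le\frac b{1-b}\|\dot{\mathbf a}\|_N$, which gives the claim.

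In Option II, $2^kH>R(\gamma)$, so Definition 3 gives $\beta(2^kH)\le R(\gamma)/(\gamma2^kH)$. Therefore $\|\mathbf X_k-\mathbf X_{k-1}\|\le3R(\gamma)/(\gamma2^kH)$. Telescoping gives
$$\mathbf P\mathbf a^t-(\mathcal A\mathbf a)^t=\sum_{k\ge1}(\mathbf X_k-\mathbf X_{k-1})\big(\mathbf a^t-2\mathbf a^{t-2^k}+\mathbf a^{t-2^{k+1}}\big).$$
A second difference with lag $s$ is a causal filter of $\dot{\mathbf a}$ with multiplier $(1-e^{-\mathrm is\theta})^2/(1-e^{-\mathrm i\theta})$. For $0<|\theta|\le\pi$, its modulus is at most $\min\{s^2|\theta|,2\pi/|\theta|\}$. The full multiplier thus has norm at most
$$\frac{3R(\gamma)}{\gamma H}\sum_{k\ge1}\min\Big\{2^k|\theta|,\frac{2\pi}{2^k|\theta|}\Big\}\le\frac{3R(\gamma)}{\gamma H}\cdot4\sqrt{2\pi}\le\frac1{20\gamma}.$$
Extend $\dot{\mathbf a}$ by zero outside $0\le t<N$ and apply Parseval's identity. ∎

**Lemma 2 (Diversity limits coupling).** *Suppose $\delta<\infty$. There are functions $o_i(u)\ge0$ with $\operatorname{rms}o_i(u)\le3\delta$ such that, for every integer $n\ge0$,*
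$$\|\nabla_uF_i(u,v')-\nabla_uF_i(u,v)\|\le2n\|v'-v\|+2^{-n}o_i(u),$$
$$\|\nabla_vF_i(u',v)-\nabla_vF_i(u,v)\|\le(2n+2)\|u'-u\|+2^{-n}o_i(u).$$

*Proof.* Let $o_i(u)$ be the diameter of the range of $\nabla_uF_i(u,\cdot)$. Choose each $v_i$ independently and uniformly from two values whose gradients are at distance $t_i$. Taking expectations in Assumption 3 gives $(1-1/m)\operatorname{av}t_i^2/4\le\delta^2$. Hence $\operatorname{av}o_i(u)^2\le8\delta^2$.

Fix $v,w$ and let $G(u)=F_i(u,v+2w)-2F_i(u,v+w)+F_i(u,v)$. Then $|G|\le\|w\|^2$ and $\nabla G$ is $4$-Lipschitz. So $\|\nabla G\|^2\le8(G-\inf G)\le16\|w\|^2$. With $J(w)=\nabla_uF_i(u,v+w)-\nabla_uF_i(u,v)$, this reads $\|J(2w)-2J(w)\|\le4\|w\|$. Telescoping yields $\|J(w)-2^{-n}J(2^nw)\|\le2n\|w\|$, which proves the first inequality.

For the second, take $\|w\|=\|u'-u\|=s$. By block smoothness, the mixed difference
$$F_i(u',v+w)-F_i(u',v)-F_i(u,v+w)+F_i(u,v)$$
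is within $s^2$ of $\langle\nabla_vF_i(u',v)-\nabla_vF_i(u,v),w\rangle$. It is also within $s^2$ of $\langle J(w),u'-u\rangle$. Maximize over $w$ and use the first inequality. ∎

**Lemma 3 (Dual vectors).** *Let $r,\gamma,\omega$ be as in Theorem 2. There are $y_i,y_i'\in\mathbb R^m$ and $p_i,p_i'\ge0$ such that:*

1. *$\langle y_i,y_j'\rangle=0$ whenever $d(i,j)<r$.*
2. *$\|y_i\|\le\gamma$, $\operatorname{av}y_iy_i^\top\preceq I$ and $\operatorname{av}p_i^2=1$. The same holds for the primed quantities.*
3. *$\langle\operatorname{av}p_iy_i,\operatorname{av}p_i'y_i'\rangle=\omega/2$.*
4. *The matrix $(\langle y_i,y_j'\rangle/m)_{ij}$ has norm at most $\omega/2$.*

*Proof.* Write $\beta=\beta(r)\in(0,1]$. By duality between the operator and trace norms, there is a matrix $Z$ of trace norm $1$ with $\langle Z,\mathbf P\rangle=\beta$ and $Z_{ij}=0$ for $d(i,j)<r$. Its singular value decomposition gives
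$$mZ_{ij}=p_ip_j'\langle a_i,a_j'\rangle,\qquad\operatorname{av}p_i^2=\operatorname{av}p_i'^2=1.$$
Here $a_i$ is a unit vector if $p_i>0$ and zero otherwise, and likewise for $a_j'$. Thus $G_{ij}=\langle a_i,a_j'\rangle$ vanishes for $d(i,j)<r$, and $\langle\operatorname{av}p_ia_i,\operatorname{av}p_i'a_i'\rangle=\beta$.

Entrywise multiplication by $G$ does not increase operator norms. To see this, expand $\langle a_i,a_j'\rangle$ in coordinates and apply Cauchy–Schwarz. If $\mathbf X$ attains $\beta$, then $G/m=G\circ(\mathbf P-\mathbf X)$, so $\|G\|/m\le\beta$.

Put $A=\operatorname{av}a_ia_i^\top$ and $A'=\operatorname{av}a_i'a_i'^\top$. Both are at most $I$, and polar decomposition gives $\|A^{1/2}A'^{1/2}\|=\|G\|/m\le\beta$. With $t=\omega/\beta\in[1,\gamma]$, define
$$S=(I+t^2A)^{1/2},\qquad y_i=tS^{-1}a_i,\qquad y_j'=\tfrac12Sa_j'.$$
Then $\langle y_i,y_j'\rangle=tG_{ij}/2$, which proves items 1, 3 and 4. For item 2, we have $\|y_i\|\le t$ and $\operatorname{av}y_iy_i^\top=t^2A(I+t^2A)^{-1}\preceq I$. Also $\|y_j'\|^2\le(1+t^2)/4\le\gamma^2$, and
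$$\|\operatorname{av}y_j'y_j'^\top\|=\tfrac14\|A'^{1/2}S^2A'^{1/2}\|\le\tfrac14(1+t^2\beta^2)\le1.\qquad∎$$

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\zeta'|\le2$.

**Lemma 4 (Truncated bilinear coupling).** *For $\gamma\ge1$ and $\varrho>0$, let*
$$B_{\gamma,\varrho}(X,Y)=\gamma\langle X,Y\rangle\,\zeta\Big(\frac1{4\gamma}\log\frac{\|X\|^2+\|Y\|^2}{\varrho^2}\Big),\qquad B_{\gamma,\varrho}(0,0)=0.$$
*In every dimension:*

1. *$B=\gamma\langle X,Y\rangle$ on the ball of radius $\varrho$, and $B=0$ outside the ball of radius $\varrho e^{2\gamma}$. Everywhere, $|B|\le\gamma|\langle X,Y\rangle|$.*
2. *Both partial gradients lie in $\operatorname{span}\{X,Y\}$, with $\|\nabla_XB\|\le2\gamma\|Y\|$ and $\|\nabla_YB\|\le2\gamma\|X\|$.*
3. *The diagonal Hessian blocks have norm at most $C$, and the mixed block has norm at most $C\gamma$.*

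*Proof.* Item 1 is immediate. Write $B=\gamma\langle X,Y\rangle\theta(t)$ with $t=\|X\|^2+\|Y\|^2$. Then $|t\theta'|\le1/(2\gamma)$ and $|t^2\theta''|\le C/\gamma$. The formula $\nabla_XB=\gamma(\theta Y+2\theta'\langle X,Y\rangle X)$ and its symmetric counterpart give item 2. The Hessian is $\gamma\theta\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ plus terms of norm at most $C\gamma(|t\theta'|+|t^2\theta''|)\le C$. ∎

Next let $\alpha(t)=\frac\pi2(1-\zeta(t-1))$, so $\alpha(t)=0$ for $t\le1$ and $\alpha(t)=\pi/2$ for $t\ge2$. Define $s,q:\mathbb R^N\to\mathbb R^N$ by
$$s_j(x)=\cos\alpha(x_j)\prod_{l<j}\sin\alpha(x_l),\qquad q_j(x)=s_j(x)\sin x_j.$$
The vector $s(x)$ is a smooth indicator of the first unfinished coordinate of $x$.

**Lemma 5 (A chain with bounded links).** *We have $\|s\|,\|q\|\le1$, and the first two derivatives of $s,q$ have norm at most $C$, independently of $N$. Moreover, there is a fixed function $\psi\ge0$, with Lipschitz derivative and $\psi'(0)=0$, such that*
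$$\Phi(x)=\sum_j\psi(x_j)-\langle s(x),q(x)\rangle$$
*satisfies $\|\nabla\Phi(x)\|\ge1/2$ whenever $x_N=0$.*

*Proof.* Let $\Sigma(\vartheta)\in\mathbb R^{N+1}$ be the unit vector with spherical angles $\vartheta$. Thus $\Sigma=(\cos\vartheta_1,\sin\vartheta_1\,\widetilde\Sigma)$, where $\widetilde\Sigma$ is the same map in the remaining angles. Differentiating in a direction $h$ gives $\|\Sigma'\|^2=h_1^2+\sin^2\vartheta_1\|\widetilde\Sigma'\|^2$. So $\|\Sigma'\|\le\|h\|$ by induction. Differentiating again,
$$\|\Sigma''\|\le h_1^2+2|h_1\cos\vartheta_1|\,\|h\|+|\sin\vartheta_1|\,\|\widetilde\Sigma''\|.$$
Unrolling gives $\|\Sigma''\|\le\|h\|^2+2\|h\|\sum_j|h_j\Sigma_j|\le3\|h\|^2$.

The map $s$ consists of the first $N$ coordinates of $\Sigma(\alpha(x_1),\dots,\alpha(x_N))$. The bounds for $s$ and $q$ now follow from the chain and product rules.

In particular, $\|\nabla\langle s,q\rangle\|\le C_1$ for an absolute constant $C_1$. Define $\psi$ by
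$$\psi(3)=0,\qquad\psi'(t)=-(C_1+1)\min\{|t|,1,(3-t)_+\}.$$
Let $j$ be the first index with $x_j\le2$. If $|x_j|\ge1$, then $\partial_j\Phi\le-1$. Otherwise $s$ equals the $j$-th unit vector near $x$, and $\partial_j\Phi=\psi'(x_j)-\cos x_j<-1/2$. ∎

### B.2 Proof of Theorem 1

Let $\varsigma=c\sqrt\varepsilon$, with $c$ small. By Assumption 1 or Lemma 2, there is a $\gamma\in[1,C\chi_\varepsilon]$ with the following property. Both cross-differences in Lemma 2 are at most $\gamma$ times the displacement, plus a remainder depending on $(i,u)$ whose root mean square is at most $\varsigma$. Our choice of $H$ makes Lemma 1 hold for this $\gamma$.

Put $\mathbf y=\mathcal A\mathbf g$, and define the ideal gradients
$$\tilde g_i^t=\nabla_uF_i(\bar z^t,v_i^{t+1}),\qquad\tilde h_i^t=\nabla_vF_i(\bar z^t,v_i^t).$$
Set
$$A_u=\|\mathbf P\tilde{\mathbf g}\|_N,\quad A_v=\|\tilde{\mathbf h}\|_N,\quad E_u=\|\mathbf y-\mathbf P\tilde{\mathbf g}\|_N,\quad E_v=\|\mathbf h-\tilde{\mathbf h}\|_N.$$
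Let $Z$ be $\varsigma\sqrt N$ plus the $\|\cdot\|_N$-norms of the sampling errors in $\mathbf g$ and $\mathbf h$. Then $\mathbb EZ^2\le3N(\varsigma^2+\sigma^2/H)$. The following estimates hold on every sample path.

**Analysis of the Two Descent Steps.** A $1$-smooth function $f$ satisfies
$$f(x-a)\le f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac12\|a-\nabla f(x)\|^2.$$
Apply this to each personal update at $\bar z^t$, and then to $\bar z^{t+1}=\bar z^t-\operatorname{av}y_i^t$. Summing over $t$ gives
$$A_u^2+A_v^2\le2F_0+E_u^2+E_v^2. \tag{3}$$

**Analysis of the Tracking Errors.** Let $Y=A_u+A_v+E_u+E_v$, so that $\|\mathbf y\|_N+\|\mathbf h\|_N\le Y$. Lemma 1 gives $\|\mathbf u-\mathbf P\mathbf z\|_N\le Y/(20\gamma)$. Hence
$$E_v\le Y/20+Z,\qquad\|\mathbf g-\tilde{\mathbf g}\|_N\le Y/20+Z.$$
Comparing $\tilde g_i^t$ with $\tilde g_i^{t-1}$ through the point $(\bar z^t,v_i^t)$ gives $\|\dot{\tilde{\mathbf g}}\|_N\le\gamma Y+Z$. Consequently $\|\dot{\mathbf g}\|_N\le2\gamma Y+3Z$. A second use of Lemma 1 yields
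$$E_u\le\frac{\|\dot{\mathbf g}\|_N}{20\gamma}+\|\mathbf g-\tilde{\mathbf g}\|_N\le\frac{3Y}{20}+2Z.$$
Thus $E_u+E_v\le Y/5+3Z$, which implies $E_u+E_v\le(A_u+A_v)/4+4Z$.

**The Final Bound.** Substituting in (3) gives $A_u^2+A_v^2\le3F_0+43Z^2$. Also $\|\nabla_vF_i(\bar z^t,v_i^{t+1})\|\le\|\tilde h_i^t\|+\|h_i^t\|$. Therefore
$$\frac1N\sum_t\mathbb E\,\mathcal S(\bar z^t,V^{t+1})\le\frac{\mathbb E[A_u^2+(2A_v+E_v)^2]}N\le C\Big(\frac{F_0}N+\varsigma^2+\frac{\sigma^2}H\Big)\le\varepsilon.$$
The algorithm uses $4NH+O(D)$ rounds. ∎

### B.3 Proof of Theorem 2

**Proof Outline.** Near any stationary point, the instance behaves like a multiple of the chain $\Phi$ with coefficient of order $\omega$. To advance one link, clients must write a vector along the directions $y_i$ and read it along the directions $y_i'$. By Lemma 3, a client reads zero until information arrives from distance at least $r$.

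**The Linear Links.** Take the vectors of Lemma 3. Let $\mu_i=\gamma/\max\{\gamma,p_i\}$, and define $\mu_i'$ likewise. In $\mathbb R\times\mathbb R^m\times\mathbb R$, whose three parts we call *in*, *mid* and *out*, put
$$\ell_i=(\mu_ip_i,\ y_i,\ 0),\qquad\ell_i'=(0,\ y_i',\ \mu_i'p_i'),\qquad\xi_i=\ell_i/\mu_i,\qquad\xi_i'=\ell_i'/\mu_i'.$$
Estimates for unprimed quantities hold equally for primed ones.

We have $\|\ell_i\|\le\sqrt2\gamma$ and $1/\mu_i\le1+p_i/\gamma$. Hence
$$|\langle\xi_i,(t,a,t')\rangle|\le p_i|t|+|\langle y_i,a\rangle|+p_i\|a\|.$$
The root mean square of the right side is at most $|t|+2\|a\|$, so
$$\operatorname{av}\xi_i\xi_i^\top\preceq5I. \tag{4}$$
Let $M_1=\operatorname{av}\xi_i\ell_i^\top$ and $M_2=\operatorname{av}\xi_i'\ell_i'^\top$. These are symmetric and lie between $0$ and $5I$. Set
$$M=M_1+M_2,\qquad\nu=110,\qquad Q=(\nu I-M)^{-1}.$$
Then $0\prec Q\preceq I/100$. Let $\tau$ be the (out, in) entry of $Q$. We claim that
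$$\frac{\omega}{4\nu^3}\le\tau\le\frac{3\omega}{4\nu^3}. \tag{5}$$

Indeed, $M_2M_1=m^{-2}\sum_{i,j}\langle y_j',y_i\rangle\,\xi_j'\xi_i^\top$. By Lemma 3 and (4), its (out, in) entry is $\omega/2$ and its norm is at most $5\omega/2$. Expand $Q=\sum_{k\ge0}M^k/\nu^{k+1}$ into words in $M_1,M_2$. A word contributes to $\tau$ only if it begins with $M_2$ and ends with $M_1$, in which case it contains the factor $M_2M_1$. Length two contributes $\omega/(2\nu^3)$. Longer words contribute, in absolute value, at most
$$\frac{5\omega}{2\nu^3}\sum_{k\ge1}(10/\nu)^k=\frac{\omega}{4\nu^3}.$$
This proves (5).

**The Instance.** The shared variable is $u=(x,z)$, with $x\in\mathbb R^N$ and $z=(z_1,\dots,z_N)\in(\mathbb R^{m+2})^N$. The matrices above act separately on each $z_j$. The personal variable is $v_i=(b_i,b_i')\in\mathbb R^N\times\mathbb R^N$. Define
$$\Psi(x)_j=(s_j(x),0,q_j(x)),\qquad w_i=(\langle\ell_i,z_j\rangle)_{j\le N},\qquad w_i'=(\langle\ell_i',z_j\rangle)_{j\le N}.$$
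Let $Q_{\rm in}$ and $Q_{\rm out}$ be the first and last diagonal entries of $Q$. Client $i$ has the loss $\mathcal F_i=f+h_i+h_i'$, where
$$f(x,z)=\frac\nu2\|z\|^2-B_{1,2}(z,\Psi(x))+\frac{Q_{\rm in}}2\|s(x)\|^2+\frac{Q_{\rm out}}2\|q(x)\|^2+\tau\sum_j\psi(x_j),$$
$$h_i(z,b_i)=\frac{\mu_i}2\|b_i\|^2-B_{\gamma,\,10\gamma/\mu_i}(w_i/\gamma,\ b_i),$$
and $h_i'$ is the primed version of $h_i$. Write $\mathcal F=\operatorname{av}\mathcal F_i$. The last three terms of $f$ sum to $\frac12\langle\Psi,Q\Psi\rangle+\tau\Phi$.

**Verification of the Assumptions.** By Lemmas 4 and 5, and since $\|\ell_i\|/\gamma\le\sqrt2$, both block smoothness constants are at most an absolute constant $C_2$. The cross constant is at most $C_2\gamma$.

The term $f$ is common to all clients. Lemma 4 gives $\|\nabla_zh_i\|\le C\gamma^2e^{2\gamma}/\mu_i$ everywhere, and $\operatorname{rms}(1/\mu_i)\le2$. So the squared diversity is at most $C\gamma^4e^{4\gamma}\le Ce^{5\gamma}$.

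Finally, $h_i\ge-\|w_i\|^2/(2\mu_i)$, which gives
$$\mathcal F\ge\frac\nu2\|z\|^2-\sqrt2\|z\|-\frac12\langle z,Mz\rangle\ge-1.$$
By (5), the initial gap is at most $C(1+\omega N)$.

**The Gradient Is Large When $x_N=0$.** Fix any $(x,z,V)$ with $x_N=0$. Let
$$\rho^2=\|\nabla_u\mathcal F\|^2+\operatorname{av}\|\nabla_v\mathcal F_i\|^2.$$
We prove that $\rho\ge c\omega$, and may assume $\rho\le1$.

Put $\rho_i=\nabla_{b_i}h_i$ and $\phi_i=\gamma^{-1}\nabla_XB_{\gamma,10\gamma/\mu_i}(w_i/\gamma,b_i)$. Then $\operatorname{rms}\rho_i\le\rho$. Lemma 4 gives
$$\|\phi_i\|\le2\|b_i\|,\qquad\|\rho_i-\mu_ib_i\|\le2\|w_i\|. \tag{6}$$
For vectors $t_i\in\mathbb R^N$, define $\mathcal T(t)_j=\operatorname{av}t_{i,j}\xi_i$. By (4), $\|\mathcal T(t)\|\le\sqrt5\operatorname{rms}t_i$ and $\operatorname{rms}w_i\le\sqrt5\|z\|$. Moreover,
$$\operatorname{av}\nabla_zh_i=-\mathcal T\big((\mu_i\phi_i)_i\big),\qquad M_1z=\mathcal T(w).$$

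By (6), $\mu_i\|\phi_i\|\le4\|w_i\|+2\|\rho_i\|$. Since $\|\nabla_z\mathcal F\|\le\rho$, we obtain
$$\nu\|z\|\le\rho+2\sqrt2+2\sqrt5\big(4\sqrt5\|z\|+2\rho\big)\le40\|z\|+13.$$
Thus $\|z\|\le1$ and $\|w_i\|\le\sqrt2\gamma$. In particular, $B_{1,2}$ is bilinear near $(z,\Psi(x))$.

Next we show that every client satisfies
$$\|\mu_i\phi_i-w_i\|\le4\|\rho_i\|. \tag{7}$$
If $\mu_i\|b_i\|\le9\gamma$, the coupling is in its bilinear region, and $\mu_i\phi_i-w_i=\rho_i$. Otherwise $\mu_i\|b_i\|\ge6\|w_i\|$. Then (6) gives $\|\rho_i\|\ge\frac23\mu_i\|b_i\|$ and $\|\mu_i\phi_i-w_i\|\le\frac{13}6\mu_i\|b_i\|$, which again implies (7).

Using (7) and its primed version in the $z$-gradient gives
$$\|(\nu I-M)z-\Psi\|\le(1+8\sqrt5)\rho,\qquad\text{so}\qquad\|z-Q\Psi\|\le\rho.$$
The $x$-gradient is
$$\nabla_x\mathcal F=\Psi'(x)^\top(Q\Psi-z)+\tau\nabla\Phi(x),$$
where $\Psi'$ is the Jacobian. Lemma 5 now gives $\tau/2\le C\rho$. By (5), $\rho\ge c\omega$.

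**Each Link Takes $r$ Rounds.** Suppose that $t=(j-1)r+k$ rounds are complete, with $1\le j\le N$ and $0\le k<r$. We claim that all vectors available to client $i$ satisfy these linear constraints:

- $x_l=0$ and $b_{i,l}'=0$ for $l\ge j$.
- $z_l=0$ and $b_{i,l}=0$ for $l>j$.
- $z_j^{\rm out}=0$ and $z_j^{\rm mid}\in\operatorname{span}\{y_n:d(i,n)\le k\}$.

They hold initially. A shared vector satisfying a neighbor's constraints at time $t$ satisfies client $i$'s constraints at time $t+1$, and a client's own constraints only weaken with time. It remains to check that local gradients preserve the constraints. We treat the three terms of $\mathcal F_i$ in turn.

*The term $f$.* At a point satisfying the constraints, $s_l=0$ for $l>j$ and $q_l=0$ for $l\ge j$. Thus $\Psi(x)$ satisfies the constraints on $z$, and so does $\nabla_zf\in\operatorname{span}\{z,\Psi\}$.

For $l\ge j$, we have $\psi'(x_l)=0$, $\partial_ls=0$ and $\partial_l\|q\|^2=0$. The vector $\partial_l\Psi$ is supported on the coordinate $z_l^{\rm out}$, where both $z$ and $\Psi$ vanish. Item 2 of Lemma 4 therefore gives $\partial_{x_l}f=0$.

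*The term $h_i$.* The vectors $w_i,b_i$ are supported on indices $l\le j$. By Lemma 4, so are both partial gradients of $h_i$. The $z_j$-component is a multiple of $\ell_i$, which satisfies the constraints.

*The term $h_i'$.* Since $k<r$, item 1 of Lemma 3 gives $w_{i,j}'=0$. So $w_i',b_i'$ are supported on $l<j$, and so are both partial gradients of $h_i'$.

This proves the claim. Every output after fewer than $Nr$ rounds therefore has $x_N=0$.

**Scaling.** Let $F_i(u,v)=(a^2/C_2)\,\mathcal F_i(u/a,v/a)$, where $a^2=C\varepsilon/\omega^2$ is large enough that $x_N=0$ implies $\mathcal S\ge2\varepsilon$. Assumption 1 holds because $\gamma\le\chi$. The squared diversity is at most $Ce^{5\gamma}\varepsilon/\omega^2$, and the initial gap is at most $C\varepsilon\omega^{-2}(1+\omega N)$.

Take $N=\lceil c\,\omega F_0/\varepsilon\rceil$. For small enough $c$, the hypothesis on $\varepsilon$ bounds these two quantities by $\delta^2$ and $F_0$. At least $Nr$ rounds are needed. ∎

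### B.4 Proof of Theorem 3

Let $\kappa=\delta^2/\varepsilon$ and $\gamma=\min\{\chi,\frac1{10}\log\kappa\}$. In both parts $\kappa$ exceeds a large constant. Hence $\gamma\ge1$, $\gamma\asymp\chi_\varepsilon$, and $e^{-5\gamma}\kappa\ge\sqrt\kappa$.

**Part (a).** Choose $r$ attaining $R(\gamma)$. Then $\omega=R(\gamma)/r\ge1/(3D)$. The assumed range of $\varepsilon$ implies the hypothesis of Theorem 2, which gives the lower bound. Option II gives the upper bound, and its additive $D$ is absorbed because $F_0/\varepsilon\ge D$.

**Part (b).** For every sufficiently large even $n$, there is a $3$-regular graph on $n$ vertices with Laplacian spectral gap at least an absolute constant and diameter $O(\log n)$ [21]. Choose one with $24\gamma\le n\le C\gamma$. Replace each edge by a path of length $\ell=\lceil(1-\lambda)^{-1/2}\rceil$. The resulting graph has $m\le3n\ell/2$ vertices and diameter $O(\ell\log2\gamma)$.

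*Spectral gap.* Let $\varphi$ be a function on its vertices, shifted to have mean zero on the original vertices. Let $\mathcal E$ be the sum of its squared differences over edges. Expansion and Cauchy–Schwarz along the paths give $\sum_{\rm original}\varphi^2\le C\ell\mathcal E$. Comparing every other vertex with an endpoint of its path gives
$$\sum\varphi^2\le C\ell\sum_{\rm original}\varphi^2+C\ell^2\mathcal E\le C\ell^2\mathcal E.$$
So, with $\mathcal L$ the Laplacian, $I-\mathcal L/6$ has spectrum in $[0,1]$ and gap at least $c(1-\lambda)$. For an absolute constant $k$, its $k$-th power has parameter $e^{-2(1-\lambda)}\le\lambda$. Our final graph joins all vertices at distance at most $k$. It has bounded degree and supports this gossip matrix.

*Distant sets.* Let $j=\lceil\log_2 2\gamma\rceil$. A ball of radius $j$ in the original graph has at most $12\gamma$ vertices. Take any $\lfloor n/(24\gamma)\rfloor$ original vertices. At least $n/2$ original vertices are at distance greater than $j$ from all of them.

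Assign each vertex of the subdivided graph to a nearest original vertex. Each cell has at least $\ell/2$ vertices and radius at most $\ell/2$. The two families of cells form sets $A,B$ with $|A|\ge m/(144\gamma)$ and $|B|\ge m/6$. Their distance in the final graph is at least $r=\lceil j\ell/k\rceil$.

By (1), $\omega\ge1/30$. Theorem 2 then gives the lower bound, since $r\ge c\log(2\gamma)/\sqrt{1-\lambda}$. Option I and the diameter estimate give the upper bound. ∎

### B.5 Proof of Proposition 1

**Complete Graphs, Rings and Grids.** Each has two sets of size $\Omega(m)$ at distance $\Omega(D)$. By (1), $R(\gamma)\asymp D$.

**Expanders.** A polynomial of degree $r-1$ in $\mathbf W$ is feasible for $\beta(r)$. So (2) gives $\beta(r)\le2e^{-(r-1)\sqrt{1-\lambda}}$. Together with $D=O(\log m)$, this proves the upper bound.

For the lower bound, let $t=\min\{\gamma,m\}$. We may assume that $t$ is large, since $R\ge1/3$. By the degree bound, a set of $\lceil m/t\rceil$ vertices is at distance $\Omega(\log t)$ from half of the graph. Apply (1).

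**The Broom.** Let $\ell=\lfloor\sqrt m\rfloor$, so $D=\ell+1$. Applying (1) to the star and the far half of the path gives $\beta(\lceil\ell/2\rceil)\ge\frac12\sqrt{\ell/m}$. Conversely, keep only the entries of $\mathbf P$ inside the star. The Frobenius norm of the remainder gives $\beta(r)\le\sqrt{2\ell/m}$ for all $r\ge3$. These two estimates give the stated order of $R$.

**Training Without Personal Parameters.** Let $o$ be the center, and put $\tau_i=2d(o,i)$ and $\bar\tau=\operatorname{av}\tau_i\le4$. The center first collects the gradients at the origin. It then broadcasts one iterate per round, using the latest returned gradients:
$$\hat g^t=\operatorname{av}\nabla F_i(u^{t-\tau_i}),\qquad u^{t+1}=u^t-\eta\hat g^t,\qquad\eta=\frac1{1+\bar\tau},$$
with $u^t=0$ for $t\le0$. Let $g^t=\nabla F(u^t)$. Smoothness and the triangle inequality give
$$\|\hat g-g\|_N\le\eta\bar\tau\|\hat g\|_N=(1-\eta)\|\hat g\|_N.$$
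Summing the descent inequality gives
$$\|g\|_N^2+(1-\eta)\|\hat g\|_N^2\le\frac{2F_0}\eta+\|\hat g-g\|_N^2.$$
Hence $\|g\|_N^2\le10F_0$. A uniformly random iterate among the first $\lceil10F_0/\varepsilon\rceil$ has expected squared gradient at most $\varepsilon$. The total number of rounds is $O(\sqrt m+F_0/\varepsilon)$. ∎
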